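# Unbiased Sign Rules in Achlioptas Processes for Random $k$-SAT: A Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Achlioptas rule for random $k$-SAT selects one of $\ell$ random clauses at each step. We ask how unbiased a rule can be if it is to keep the formula satisfiable beyond the first-moment bound $2^k\ln 2$. We consider *sign rules*, which are memoryless and see only the number of positive literals in each candidate. Such a rule is *$t$-wise unbiased* if any $t$ literals of the selected clause have independent fair signs. Chatterjee's symmetric rule MIDDLE-HEAVY has $t=1$.

For large $k$ we show that the limit is $t=k-\Theta(\sqrt k)$. If $t\ge k-\frac12\sqrt k$, no sign rule passes $2^k\ln2$, whatever the number of choices. If $\ell\ge2$ is fixed and $t\le k-\frac\pi2\sqrt k-130\ell$, a symmetric sign rule reaches density $2^{k(\ell+1)/2}/\mathrm{poly}(k)$. The exponent of the best density jumps within a bounded number of values of $t$, at a point given by a polynomial approximation problem. For fixed $\ell\ge 2$ and $k-t\gg\sqrt k$, the binary logarithm of the best density is
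$$k\ell-(4+o(1))(\ell-1)\frac{k^2}{(k-t)^2}+O(\log k).$$

MSC: 05C80, 68W20, 41A10

## 1. Introduction and results

### 1.1. Background and motivation

Phase transitions in random discrete structures can be moved by a small amount of choice. Answering a question of Achlioptas, Bohman and Frieze [5] showed that choosing online between two random edges delays the giant component.

The corresponding transition in random $k$-SAT is the satisfiability threshold $\alpha_k$. It lies between $2^k\ln2-O(k)$ and the first-moment bound $2^k\ln 2$ [1]. Its existence was proved for large $k$ by Ding, Sly and Sun [11], and for all $k\ge3$ by Carenini [7].

The first rules that delayed this transition [18, 16, 10] favour one assignment, and Perkins [16, Question 3] asked whether a symmetric rule could do so. Chatterjee [8] gave a rule, MIDDLE-HEAVY, which is invariant under flipping all signs and still passes $2^k\ln2$.

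This symmetry makes each single sign fair, but the signs within a clause remain correlated. The usual finer measure of bias for a clause distribution is the largest $t$ for which the signs are $t$-wise uniform [12]. We determine how large $t$ can be, and what each value of $t$ costs in density.

### 1.2. Achlioptas processes with sign rules

At each step, $\ell$ clauses are drawn independently and uniformly from the $2^k\binom nk$ possible ones, and a rule adds one of them to the formula. The formula *at density $\alpha$* consists of the first $m=\lfloor\alpha n\rfloor$ selected clauses. "W.h.p." refers to $n\to\infty$ with $k$, $\ell$ and the rule fixed.

The *type* $X(C)$ of a clause is its number of positive literals. A *sign rule* maps the types $(X_1,\dots,X_\ell)$ of the candidates to a probability distribution on $\{1,\dots,\ell\}$, from which the selected index is drawn afresh at each step. The rule is *assignment symmetric* if this distribution is unchanged when every $X_i$ is replaced by $k-X_i$. The threshold-raising rules of [16, 10] are sign rules. So are MIDDLE-HEAVY and each branch of the hybrid rule of [8].

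Under a sign rule the selected clauses are independent, and each is uniform given its type. For $0\le j\le k$ write
$$\mu_j=2^{-k}\binom kj,\qquad \nu_j=\Pr[\text{the selected clause has type }j],\qquad r_j=\nu_j/\mu_j .$$
We call $\nu$ the *law* of the rule. List the literals of the selected clause in random order. Put $z_i=-1$ if the $i$th literal is positive and $z_i=1$ otherwise, and write $z_S=\prod_{i\in S}z_i$.

### 1.3. Main results

**Definition 1.1 (Unbiased rule).** Let $0\le t\le k$. A sign rule is *$t$-wise unbiased* if any $t$ of $z_1,\dots,z_k$ are independent and uniform. Equivalently,
$$\sum_j\nu_jR(j)=\sum_j\mu_jR(j)\quad\text{for all polynomials $R$ of degree at most }t. \tag{1.1}$$
Throughout, $d=k-t$. Let $\alpha^*(k,\ell,t)$ be the supremum of the densities at which some $t$-wise unbiased sign rule with $\ell$ choices gives a satisfiable formula w.h.p.

The first result does not depend on the number of choices.

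**Theorem 1.2.** There is an absolute constant $k_0$ such that the following holds for all $k\ge k_0$ and all $\ell$. If $d\le\frac12\sqrt k$, then under every $t$-wise unbiased sign rule the formula at density $2^k\ln2$ is unsatisfiable w.h.p.

For larger $d$ the answer depends on the following degrees.

**Definition 1.3 (Alternation degree).** For $\ell\ge2$ and $1\le J\le k$, let $D_J=D_J(k,\ell)$ be the least degree of a real polynomial $P$ such that, at integers $j$,
$$(-1)^jP(j)=1\quad(0\le j\le J),\qquad 1-\ell\le(-1)^jP(j)\le1\quad(0\le j\le k). \tag{1.2}$$

Put
$$\Lambda_J=2^{\,k\ell-k(\ell-1)/(J+1)},\qquad J_{\max}=\Big\lfloor\frac{k}{10^4\,\ell\ln k}\Big\rfloor .$$
Thus $\Lambda_0=2^k$ and $\Lambda_1=2^{k(\ell+1)/2}$.

**Theorem 1.4.** Fix $\ell\ge2$, let $k$ be sufficiently large in terms of $\ell$, and let $1\le J\le J_{\max}$.

(a) If $d>D_J+128\ell J$, then some assignment symmetric, $t$-wise unbiased sign rule gives a satisfiable formula w.h.p. at density $k^{-\ell-2}\Lambda_J$. A satisfying assignment can be found in polynomial time w.h.p.

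(b) If $d<D_J-J$, then every $t$-wise unbiased sign rule gives an unsatisfiable formula w.h.p. at density $k^7\Lambda_{J-1}$.

So $\alpha^*$ is a staircase in $d$. For $J<J_{\max}$ it equals $\Lambda_J$, up to a factor polynomial in $k$, whenever $d$ lies between $D_J$ and $D_{J+1}$ and outside windows of width $O(\ell J)$ at the two ends. In particular, the exponent $k^{-1}\log_2\alpha^*$ passes from at most $1+o(1)$ to at least $(\ell+1)/2-o(1)$ across $128\ell+2$ values of $t$.

The next proposition locates the steps.

**Proposition 1.5.** Under the assumptions of Theorem 1.4:

(i) $\sqrt k-1\le D_1\le\lceil\frac\pi2\sqrt k\rceil$ and $D_2\ge\sqrt{3k-2}-1$.

(ii) $\sqrt{J(k-J+1)}-1\le D_J\le7\sqrt{Jk}$.

(iii) $D_J=(2+o(1))\sqrt{Jk}$ as $J\to\infty$, uniformly subject to $J\le J_{\max}$.

**Corollary 1.6.** Fix $\ell\ge2$ and let $k$ be sufficiently large.

(i) If $d\ge\frac\pi2\sqrt k+130\ell$, then $\alpha^*(k,\ell,t)\ge k^{-\ell-2}\,2^{k(\ell+1)/2}$. If $d\le\sqrt{3k}-4$, then $\alpha^*(k,\ell,t)\le k^7\,2^{k(\ell+1)/2}$.

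(ii) If $k\to\infty$ and $d/\sqrt k\to\infty$, then
$$\log_2\alpha^*(k,\ell,t)=k\ell-(4+o(1))(\ell-1)\frac{k^2}{d^2}+O(\log k).$$

The lower bounds are attained by assignment symmetric rules.

Since $\pi/2<\sqrt3$, both bounds in (i) apply on an interval of length $\Theta(\sqrt k)$. Even offline choice cannot exceed density $2^{k\ell}\ln2$, because a fixed assignment violates all $\ell$ candidates with probability $2^{-k\ell}$. By (ii), rules with $t=k-\lceil k^{0.51}\rceil$ already attain the offline exponent.

### 1.4. A hidden rule

The hybrid rule of [8] tosses one coin at the start and is symmetric on average over that coin. We can toss $n$ coins instead. The *hidden version* of a sign rule draws a uniform assignment $\sigma$ once and then treats a literal as positive when it is true under $\sigma$. This does not change the probability of satisfiability. It makes the distribution of the formula invariant under flipping any set of variables.

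A *test of degree $N$* is a sum of real functions, each depending on at most $N$ of the $m$ selected clauses.

**Corollary 1.7.** Fix $k$ and a $t$-wise unbiased sign rule with $t\ge2$. Let $\mathbb P$ be the distribution of $m$ clauses selected by its hidden version, and $\mathbb Q$ that of $m$ independent uniform clauses. If $1\le N\le n$ and $mN^{(t-1)/2}=o(n^{(t+1)/2})$, then uniformly over tests $T$ of degree $N$,
$$|\mathbb E_{\mathbb P}T-\mathbb E_{\mathbb Q}T|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}T}.$$

For example, take $\ell=2$, $k$ large and $d=\lceil k^{2/3}\rceil$. We obtain formulas that are satisfiable w.h.p. at density $2^{2k-O(k^{2/3})}$. No test of degree $o(n)$ separates them in this sense from uniform formulas, which are unsatisfiable w.h.p. This is a bound against a restricted class of tests for Perkins's semi-random gap problem [16, Question 1]. It does not prove computational hardness.

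### 1.5. Comparison with prior works

The table lists exponents $c$ for densities $2^{ck+o(k)}$, with $\ell\ge2$ fixed and $k\to\infty$.

| Sign rule | Order $t$ | Exponent proved |
|---|---|---|
| Perkins [16] | $0$ | at least $\ell/2$ |
| Dani, Díaz, Hayes, Moore [10] | $0$ | at least $\ell/2$ |
| MIDDLE-HEAVY [8] | $1$ | at least $\ell/2$ |
| Corollary 1.6(ii) | $k-\omega(\sqrt k)$ | $\ell$, optimal |
| Corollary 1.6(i) | $k-\lceil\frac\pi2\sqrt k\rceil-130\ell$ | $(\ell+1)/2$, optimal for this $t$ |
| Any rule (Theorem 1.2) | at least $k-\frac12\sqrt k$ | at most $1$ |

The first three bounds come from a projection to 2-SAT, which we replace by a closure and a matching. MIDDLE-HEAVY is not 2-wise unbiased, since it lowers the variance of the type. Remark 5.1 shows that it lies on the step $\Lambda_1$. Corollary 1.6 also gives the two-choice conjecture of [10] for all sufficiently large $k$.

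Vorobyev [20] recently proved that the threshold is exactly $\alpha_k$ when the signs in a clause are conditionally independent given a random bias of mean $1/2$. Our condition concerns moments and assumes no such representation.

Several of our tools come from earlier work.

- The use of Markov's inequality follows Nisan and Szegedy [15]. The scale $\sqrt{Jk}$ is that of Paturi's theorem on symmetric functions [22], and the duality between matching moments and polynomial approximation appears in [4].
- The lower bound on $D_J$ adapts the quadrature argument behind Tietäväinen's covering radius bound [19]; see also [2]. The upper bound uses the difference operator of the discrete Chebyshev (Hahn) polynomials. See [17, 21] for related uses of these polynomials.
- Lemma 2.1 is a form of Border's theorem [6].
- Repairing the all-true assignment by a matching follows Coja-Oghlan [9], and the exposure argument comes from bootstrap percolation [13].
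- Corollary 1.7 is a standard low-degree calculation [14], parallel to the statistical query bounds of [12].

### 1.6. Organization

Section 2 sets up the certificates for satisfiability and unsatisfiability. Section 3 proves Proposition 2.4. Section 4 contains the polynomial estimates and constructs the rules. Section 5 proves the main results, and Section 6 lists open problems. We have not optimized the constants or the size of $k$ required.

## 2. Semi-random model: certificate framework

We first describe the laws that a rule can have.

**Lemma 2.1.** A probability distribution $\nu$ on $\{0,\dots,k\}$ is the law of a sign rule with $\ell$ choices if and only if
$$\nu(A)\ge\mu(A)^\ell\qquad\text{for all }A\subseteq\{0,\dots,k\}. \tag{2.1}$$
In that case $r_j\le\ell$ for all $j$. If also $\nu_j=\nu_{k-j}$ for all $j$, the rule can be taken assignment symmetric.

*Proof.* If all candidates have types in $A$, so does the selected clause. This gives (2.1). A union bound over the candidates gives $r_j\le\ell$.

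Conversely, join each tuple in $\{0,\dots,k\}^\ell$ to its entries. A set of tuples with neighbourhood $A$ has $\mu^{\otimes\ell}$-mass at most $\mu(A)^\ell\le\nu(A)$. By the max-flow min-cut theorem, $\mu^{\otimes\ell}$ can be transported to $\nu$ along these edges. The transport plan is a sign rule. If $\nu$ is symmetric, average this rule with its mirror image. ∎

**Lemma 2.2.** A vector $\nu=(\mu_jr_j)_j$ satisfies (1.1) if and only if
$$r_j=1-(-1)^jP(j)\qquad(0\le j\le k) \tag{2.2}$$
for a polynomial $P$ of degree less than $d$. For $d=0$ this means $P=0$.

*Proof.* The vectors $g$ with $\sum_j\binom kjg_jR(j)=0$ for all $R$ of degree at most $t$ form a space of dimension $d$. It contains each $g_j=(-1)^jP(j)$ with $\deg P<d$, because the $k$th difference of $PR$ vanishes. These vectors already span $d$ dimensions. ∎

Consider an assignment with $xn$ false variables. It violates a selected clause with probability $f(x)+O(1/n)$, uniformly in $x$, where
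$$f(x)=\sum_j\nu_jx^j(1-x)^{k-j}=2^{-k}\,\mathbb E_\nu\prod_{i=1}^k(1+\rho z_i),\qquad \rho=1-2x. \tag{2.3}$$
The assignment violates all candidates with probability $2^{-k\ell}$, so $f\ge2^{-k\ell}$ on $[0,1]$. Let $H(x)=-x\ln x-(1-x)\ln(1-x)$. We use the bounds $H(x)\le x\ln(e/x)$ and $H(x)\le\ln2-\rho^2/2$.

**Lemma 2.3.** At density $\alpha$, w.h.p. no satisfying assignment has a fraction $x$ of false variables with $\alpha f(x)\ge H(x)$.

*Proof.* Use $1-p\le e^{-p-p^2/2}$. For each such $x$, the expected number of satisfying assignments is at most
$$\exp\big(n[H(x)-\alpha f(x)-\alpha f(x)^2/2]+O(1)\big)\le\exp\big(-\alpha n4^{-k\ell}/2+O(1)\big).$$
There are at most $n+1$ values of $x$. ∎

The mirror image of a $t$-wise unbiased rule is again $t$-wise unbiased. In our unsatisfiability proofs it therefore suffices to treat $x\le1/2$.

The next three statements assume that $\ell\ge2$ is fixed, $k$ is sufficiently large, and $1\le J\le J_{\max}$. The same assumptions hold throughout Sections 3 and 4.

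**Proposition 2.4.** Suppose a sign rule has $\nu_j\le(4\mu_j)^\ell$ for all $j\le J$. Then w.h.p. the formula at density $k^{-\ell-2}\Lambda_J$ is satisfiable, and a satisfying assignment is found in polynomial time.

**Lemma 2.5.** If $d>D_J+128\ell J$, there is an assignment symmetric, $t$-wise unbiased sign rule with $\nu_j=(4\mu_j)^\ell$ for all $j\le J$.

**Lemma 2.6.** If $d<D_J-J$, every $t$-wise unbiased sign rule has $r_i\ge k^{-4J}$ for some $i\le J$.

These statements explain the staircase. Starting from the all-true assignment, we must repair about $\alpha2^{-k\ell}n$ clauses of type $0$. Making a small fraction $x$ of the variables false endangers about $\alpha\nu_jx^jn$ clauses of type $j$. So the first type that the rule fails to suppress sets the threshold. By (2.2), suppressing types $0,\dots,J$ forces a bounded polynomial to alternate $J$ times.

## 3. Proof of Proposition 2.4

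Put $y=2^{-k(\ell-1)/(J+1)}$ and $x=y/(2k^\ell)$. The density is then $\alpha=k^{-\ell-2}2^{k\ell}y$. From $\mu_j\le k^j2^{-k}$ and $r_j\le\ell$ we get
$$\sum_j\nu_jx^j\le4^\ell2^{-k\ell}\sum_{j\le J}(k^\ell x)^j+\ell2^{-k}\sum_{j>J}(kx)^j\le2\cdot4^\ell2^{-k\ell}+\ell2^{-k}y^{J+1}\le3\cdot4^\ell2^{-k\ell}.$$
Hence, for large $k$,
$$\alpha\sum_j\nu_jx^j\le\frac{x}{2k}. \tag{3.1}$$

A set $U$ of variables *exposes* a clause if it contains all the positive variables of that clause. Call $U$ *closed* if it contains every variable of every clause that it exposes.

**A small closed set.** Let $U_0=\emptyset$, and obtain $U_{s+1}$ by adding one variable to $U_s$. If $U_s$ is not closed, add the first variable outside $U_s$ that occurs in an exposed clause. Otherwise add the first variable outside $U_s$. Let $E_s$ be the number of clauses exposed by $U_s$.

Condition on the types of all clauses. At time $s$, reveal the exposed clauses, and reveal about the others only that they are not exposed. This information determines $U_{s+1}$. Given it, the unexposed clauses are independent, and each is uniform among the clauses of its type that $U_s$ does not expose. An unexposed clause of type $j$ therefore becomes exposed at the next step with probability
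$$\frac{\binom{s+1}j-\binom sj}{\binom nj-\binom sj},$$
exactly as if the order of the variables had been fixed in advance. Removing the conditioning gives
$$E_s\sim\operatorname{Bin}\Big(m,\ \sum_j\nu_j\tbinom sj\big/\tbinom nj\Big).$$

Take $s_0=\lfloor xn\rfloor$. By (3.1), $\mathbb EE_{s_0}\le xn/(2k)$, so w.h.p. $kE_{s_0}<s_0$. If none of $U_0,\dots,U_{s_0-1}$ were closed, every variable of $U_{s_0}$ would occur in an exposed clause, giving $s_0\le kE_{s_0}$. So w.h.p. the procedure finds a closed set $U$ that exposes at most $xn$ clauses.

**A matching.** The probability that, for some $h\le xn$, some $h$ clauses contain fewer than $h$ variables is at most
$$\sum_{1\le h\le xn}\binom mh\binom nh\Big(\frac hn\Big)^{kh}\le\sum_{1\le h\le xn}\Big(e^2\alpha\,(h/n)^{k-2}\Big)^h .$$
Here $e^2\alpha x^{k-2}\le e^22^{k\ell}k^{-\ell(k-2)}\le1/2$. Each term is thus at most $2^{-h}$ and tends to $0$ for fixed $h$, so the sum is $o(1)$.

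By Hall's theorem, w.h.p. the clauses exposed by $U$ can be matched to distinct variables occurring in them. These variables lie in $U$, since $U$ is closed. Set each matched variable so that it satisfies its clause, and set all other variables to true. Every unexposed clause has a positive variable outside $U$, so it is satisfied as well. All steps take polynomial time. ∎

## 4. Proofs of Proposition 1.5 and Lemmas 2.5 and 2.6

### 4.1. Proof of Proposition 1.5

**Upper bound for $J=1$.** Let $D=\lceil\frac\pi2\sqrt k\rceil$ and $\gamma=1-\cos(\pi/D)$. Then $\gamma\le\pi^2/(2D^2)\le2/k$. Put $P(j)=T_D(1-\gamma j)$, where $T_D$ is the Chebyshev polynomial. We have $P(0)=1$, $P(1)=-1$ and $|P|\le1$ on $[0,k]$. As $\ell\ge2$, this gives (1.2).

**Upper bound for general $J$.** On $\mathbb R^{\{0,\dots,k\}}$ with the Euclidean norm, define
$$(\mathcal Lu)(j)=(j+1)(k-j)\big(u(j)-u(j+1)\big)+j(k-j+1)\big(u(j)-u(j-1)\big).$$
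This is the Laplacian of a path whose edge $\{j,j+1\}$ has weight $(j+1)(k-j)$, so it is self-adjoint. It maps $j^a$ to $a(a+1)j^a$ plus terms of lower degree. Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $D$, where $D<k$. Then $\mathcal L$ commutes with $\Pi$, and its eigenvalues on $\ker\Pi$ exceed $D^2$.

Suppose $u$ is supported on $\{0,\dots,i\}$. Then $\mathcal Lu$ is supported on $\{0,\dots,i+1\}$. Only edges of weight at most $(i+1)k$ contribute, so $\|\mathcal Lu\|\le4(i+1)k\|u\|$. Let $\mathcal U$ be the space of vectors supported on $\{0,\dots,J\}$. For $u\in\mathcal U$ and any integer $w\ge1$,
$$\|u-\Pi u\|\le D^{-2w}\|\mathcal L^wu\|\le\eta\|u\|,\qquad\eta=\Big(\frac{4(J+w)k}{D^2}\Big)^w. \tag{4.1}$$

Choose $w=\lceil4J^{2/3}\rceil$ and $D=\lceil2\sqrt{(J+2w)k}\,\rceil$. Since $J+2w\le11J$, we have $D\le7\sqrt{Jk}\le k-2$. Moreover
$$\eta\le\exp\Big(-\frac{w^2}{J+2w}\Big)\le\exp\Big(-\frac{16}9J^{1/3}\Big)\le\frac1{2\sqrt{J+1}}.$$

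By (4.1), the map on $\mathcal U$ that sends $u$ to the restriction of $\Pi u$ to $\{0,\dots,J\}$ is within $\eta$ of the identity in operator norm. So there is $u\in\mathcal U$ with $(\Pi u)(j)=(-1)^j$ for $j\le J$ and $\|u\|\le\sqrt{J+1}/(1-\eta)$. Let $P=\Pi u$. For $j>J$ we have $u(j)=0$, hence $|P(j)|\le\eta\|u\|\le1$. Thus $D_J\le D$, which proves the upper bounds in (ii) and (iii).

**Lower bounds.** Let $P$ have degree $D_J$ and satisfy (1.2). Put $\pi_j=\mu_j(1-(-1)^jP(j))$. By Lemma 2.2, $\pi$ is a probability distribution that agrees with $\mu$ on polynomials of degree at most $k-D_J-1$. It is supported on $\{J+1,\dots,k\}$.

Let $s=\lfloor(k-D_J)/2\rfloor\ge1$. The Krawtchouk polynomial $K_s(j)$ is the value of $\sum_{|S|=s}z_S$ at a point of $\{\pm1\}^k$ with $j$ entries equal to $-1$. It is the orthogonal polynomial of degree $s$ for $\mu$, so its zeros are real and simple. Let $\xi$ be the smallest zero and put $Q(j)=K_s(j)/(j-\xi)$.

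We claim that $\xi\ge J+1$. Since $2s-1\le k-D_J-1$, orthogonality gives
$$\mathbb E_\pi[(j-\xi)Q(j)^2]=\mathbb E_\mu[K_sQ]=0.$$
If $\xi<J+1$, then $Q$ must vanish on the support of $\pi$. This gives $\mathbb E_\mu Q^2=\mathbb E_\pi Q^2=0$, which is impossible.

As $K_s(0)>0$, it follows that $K_s(j)>0$ for $j\le J$ and $K_s(J+1)\ge0$. Each $z_S$ with $|S|=s$ is an eigenfunction of the adjacency operator of the cube, with eigenvalue $k-2s$. Therefore
$$(k-j)K_s(j+1)+jK_s(j-1)=(k-2s)K_s(j).$$
Let $M$ be the matrix indexed by $\{0,\dots,J\}$ with $M_{j,j+1}=k-j$, $M_{j,j-1}=j$ and zeros elsewhere. The positive vector $v=(K_s(j))_{j\le J}$ satisfies $Mv\le(k-2s)v$. Hence the spectral radius $\lambda_J$ of $M$ satisfies
$$\lambda_J\le k-2s\le D_J+1.$$

The matrix $M$ is similar to the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{(j+1)(k-j)}$, $0\le j<J$. So $\lambda_1=\sqrt k$, $\lambda_2=\sqrt{3k-2}$ and $\lambda_J\ge\sqrt{J(k-J+1)}$. Testing the symmetric matrix on the indicator of its last $h=\lceil\sqrt J\rceil$ coordinates gives
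$$\lambda_J\ge2(1-1/h)\sqrt{(J-h+2)(k-J+1)}=(2-o(1))\sqrt{Jk}.$$
This proves all the lower bounds. ∎

### 4.2. Proof of Lemma 2.5

Let $P$ attain $D_J$, and put $g_j=(-1)^jP(j)\in[1-\ell,1]$. The distribution $\mu_j(1-g_j)$ has the required moments, but it fails (2.1). We repair this at a small cost in degree. Set
$$q=128\ell J,\qquad\omega=e^{-k/50},\qquad L=\{j:\min(j,k-j)\le J\},\qquad B=\{j:k/4\le j\le3k/4\}.$$
Since $J\le J_{\max}$, we have $\binom kq\le k^q\le1/\omega$. By Hoeffding's inequality,
$$\tau:=\mu(B^c)\le2e^{-k/8}\le\omega/(8\ell^3).$$

**Damping.** Let $Y_j$ be the number of elements of $\{1,\dots,j\}$ in a uniform $q$-subset of $\{1,\dots,k\}$. Put
$$V(j)=\Pr[Y_j\le J]=\binom kq^{-1}\sum_{i\le J}\binom ji\binom{k-j}{q-i}.$$
This is a polynomial in $j$ of degree at most $q$, and $V(k-j)=\Pr[Y_j\ge q-J]$. It has three properties.

- For $j\le J$ we have $V(j)=1$ and $V(k-j)=0$.
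- For $j\notin L$, some $q$-subset has $J<Y_j<q-J$. Hence $V(j)+V(k-j)\le1-\omega$.
- For $j\in B$ we have $\mathbb EY_j\ge q/4\ge2J$ and $\operatorname{Var}Y_j\le\mathbb EY_j$. Chebyshev's inequality gives $V(j)\le16/q$. Hence $V(j)+V(k-j)\le1/(4\ell)$.

Define $G_j=g_jV(j)+g_{k-j}V(k-j)$. Then $G_j=G_{k-j}$, and $(-1)^jG_j$ is a polynomial of degree at most $D_J+q$. The three properties give
$$G=1\text{ on }L,\qquad(1-\ell)(1-\omega)\le G\le1-\omega\text{ off }L,\qquad|G|\le\frac{\ell-1}{4\ell}\text{ on }B.$$

**Restoring mass on $L$.** Let $Z$ be the polynomial of degree at most $2J+1$ with $(-1)^jZ(j)=4^\ell\mu_j^{\ell-1}$ for $j\in L$. By uniqueness, $(-1)^jZ(j)$ is invariant under $j\mapsto k-j$. Lagrange's formula gives
$$|Z(j)|\le(2J+2)\,k^{2J+1}\cdot4^\ell k^J2^{-k}\le2^{-k/2}\qquad(0\le j\le k).$$

Put $r_j=1-G_j+(-1)^jZ(j)$ and $\nu_j=\mu_jr_j$. Then $\nu$ is symmetric, $\nu_j=(4\mu_j)^\ell$ on $L$, and
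$$r\le\ell-\frac\omega2\text{ everywhere},\qquad r\ge\frac\omega2\text{ off }L,\qquad\frac34\le r\le\frac54\text{ on }B. \tag{4.2}$$
Since $D_J+q<d$, Lemma 2.2 shows that $\nu$ satisfies (1.1). In particular it is a probability distribution.

**Verifying (2.1).** Let $A\ne\emptyset$ and $a=\mu(A)$. Note that $\mu_{j+1}\ge4\mu_j$ for $j\le J$. We use (4.2) in the following cases, which cover all $A$.

1. Suppose $A\subseteq L$, and let $i=\max_{j\in A}\min(j,k-j)$. Then $a\le4\mu_i$, so $\nu(A)\ge(4\mu_i)^\ell\ge a^\ell$.

2. Suppose $A\not\subseteq L$ and $a\le\omega/4$. Then $\mu(A\setminus L)\ge\mu_{J+1}\ge\mu(L)$, so $\mu(A\setminus L)\ge a/2$. Hence $\nu(A)\ge\omega a/4\ge a^2\ge a^\ell$.

3. Suppose $\omega/4<a\le1/2$. Then $\tau\le a/4$, so $\nu(A)\ge\frac34(a-\tau)\ge\frac9{16}a\ge a^\ell$.

4. Suppose $b=1-a$ satisfies $\omega/(2\ell^2)\le b<1/2$. Then
$$\nu(A^c)\le\tfrac54b+\ell\tau\le\tfrac32b\le1-a^2\le1-a^\ell.$$

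5. Suppose $b=1-a<\omega/(2\ell^2)$. Then
$$\nu(A^c)\le(\ell-\omega/2)b\le\ell b-\ell^2b^2\le1-(1-b)^\ell.$$

Lemma 2.1 now provides the rule. ∎

### 4.3. Proof of Lemma 2.6

Write $r$ as in (2.2). Since $0\le r_j\le\ell$, we have $(-1)^jP(j)\in[1-\ell,1]$. Suppose that $r_j<k^{-4J}$ for all $j\le J$.

Let $Z$ be the polynomial of degree at most $J$ with $(-1)^jZ(j)=r_j$ for $j\le J$. By Lagrange's formula, on $[0,k]$,
$$|Z|\le(J+1)k^Jk^{-4J}\le\delta:=k^{-J-1}.$$
Let $V(j)=1-\binom j{J+1}/\binom k{J+1}$. Then $V(j)=1$ for $0\le j\le J$, and $0\le V(j)\le1-\delta$ for $J<j\le k$.

The number $(-1)^j(P+Z)(j)$ equals $1$ for $j\le J$, and it always lies in $[(1+\delta)(1-\ell),\,1+\delta]$. Hence $(P+Z)V$ satisfies (1.2). Its degree is at most $\max(d+J,2J+1)$. This is less than $D_J$, by the hypothesis and Proposition 1.5(ii). We have a contradiction. ∎

## 5. Proofs of main results

### 5.1. The square-root barrier

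*Proof of Theorem 1.2.* Let $\alpha=2^k\ln2$. In this proof, "large $k$" does not depend on $\ell$.

**Step 1: consecutive types cannot both be suppressed.** Write $r$ as in (2.2), and let $M=\max_{[0,k]}|P|$. Markov's inequality states that a polynomial of degree at most $d$ satisfies $|P'|\le2d^2M/k$ on $[0,k]$. Here this gives $|P'|\le M/2$.

Since $r\ge0$, we have $P\le1$ at the even integers and $P\ge-1$ at the odd integers of $[0,k]$. Every point of $[0,k]$ is within distance $1$ of an integer of each kind. So $M\le1+M/2$, whence $M\le2$ and $|P'|\le1$. Consequently $r_j\le3$ for all $j$, and
$$r_j+r_{j+1}=2-(-1)^j\big(P(j)-P(j+1)\big)\ge1\qquad(0\le j<k). \tag{5.1}$$

We now exclude satisfying assignments with $xn$ false variables, for each $x\le1/2$.

**Step 2: $k^{-1/4}\le x\le1/2$.** Expand the product in (2.3). The terms with $1\le|S|\le t$ have mean zero, and there are at most $k^d$ terms with $|S|>t$. So for large $k$,
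$$|2^kf(x)-1|\le k^d\rho^{t+1}\le\rho^2e^{d\ln k-2x(t-1)}\le\rho^2/2.$$
Thus $\alpha f(x)\ge\ln2-\rho^2/2\ge H(x)$, and Lemma 2.3 applies.

**Step 3: $e^{-k/8}\le x\le k^{-1/4}$.** Let $b_j=\binom kjx^j(1-x)^{k-j}$. This sequence is unimodal, so $\sum_{j<k}\min(b_j,b_{j+1})=1-\max_jb_j$. Its even and odd terms sum to $(1\pm\rho^k)/2$, so $\max_jb_j\le(1+\rho^k)/2$. By (5.1),
$$2^kf(x)=\sum_jb_jr_j\ge\frac12\sum_{j<k}\min(b_j,b_{j+1})\ge\frac{1-e^{-2kx}}4\ge\frac{\min(1,kx)}5 .$$
If $x\ge1/k$, then $H(x)\le H(k^{-1/4})\le(\ln2)/5$. If $x\le1/k$, then $H(x)\le x(1+k/8)\le kx(\ln2)/5$. In both cases Lemma 2.3 applies.

**Step 4: $x\le e^{-k/8}$.** If $r_0\ge1/2$, then $\alpha f(x)\ge\frac{\ln2}2(1-x)^k\ge H(x)$, and we are done. Otherwise $1/2\le r_1\le3$ by (5.1). Then $\lambda:=\alpha\nu_1$ lies in $[k/3,3k]$.

Say that a clause of type $1$ is *owned* by its positive variable. Start with the set of all variables. Repeatedly delete a variable that owns at most two clauses lying entirely inside the current set. Let $W$ be the final set.

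We claim that w.h.p. fewer than $h=\lceil n/k^2\rceil$ variables are deleted. Otherwise let $R$ consist of the first $h$ deleted variables. At most $2h$ clauses are owned by a member of $R$ and have no negative variable in $R$. For a fixed $h$-set $R$, the number of such clauses is binomial with mean
$$(1+o(1))\,\lambda h\,(1-k^{-2})^{k-1}\ge kh/4.$$
By Chernoff's bound it is at most $2h$ with probability at most $e^{-kh/32}$. There are at most $(ek^2)^h$ sets $R$, so the claim follows.

Given the types, the clauses of type $0$ are uniform and independent of $W$. W.h.p. there are $\Omega(n)$ of them, since $\nu_0\ge2^{-k\ell}$. So w.h.p. one of them lies inside $W$.

Suppose now that a satisfying assignment has at most $e^{-k/8}n$ false variables. Let $S$ be the set of its false variables in $W$. The clause of type $0$ inside $W$ shows that $S\ne\emptyset$. Each $v\in S$ owns at least three clauses inside $W$, and each of these must have a negative variable in $S$. So at least $3|S|$ clauses of type $1$ have both their positive variable and a negative variable in $S$. The probability that such a set exists is at most
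$$\sum_{1\le s\le e^{-k/8}n}\binom ns\binom m{3s}\Big(\nu_1k\frac{s^2}{n^2}\Big)^{3s}\le\sum_{1\le s\le e^{-k/8}n}\Big(e^4k^6\frac{s^2}{n^2}\Big)^s=o(1).$$
This completes the proof. ∎

### 5.2. The staircase

*Proof of Theorem 1.4.* Part (a) follows from Lemma 2.5 and Proposition 2.4.

For part (b), put
$$x_0=k^52^{-k(\ell-1)/J}<1,\qquad x_1=\frac{J\ln k}{2k}<\frac12,\qquad\alpha=k^7\Lambda_{J-1}=k^22^{k\ell}x_0.$$
By Lemma 2.3, it suffices to show that $\alpha f(x)\ge H(x)$ on $[0,1/2]$.

**Case $x\le x_1$.** Here $(1-x)^k\ge e^{-2kx}\ge k^{-J}$. Keep only the term of (2.3) provided by Lemma 2.6. This gives
$$f(x)\ge2^{-k}k^{-5J}x^J=2^{-k\ell}(x/x_0)^J.$$
Together with $f\ge2^{-k\ell}$, we get $f(x)\ge2^{-k\ell}\max(1,x/x_0)$. Since $\ln(e/x_0)\le k\ell\le k^2$,
$$\alpha f(x)\ge k^2\max(x,x_0)\ge\max(x,x_0)\ln(e/x_0)\ge H(x).$$

**Case $x_1\le x\le1/2$.** Let $\theta=\sqrt{x(1-x)}$ and $\beta=\frac12-\theta$, and define
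$$\varphi(z)=\prod_{i=1}^k\big(\sqrt{1-\beta}+\sqrt\beta\,z_i\big).$$
Then $\varphi(z)^2=\prod_i(1+\rho z_i)$. Write $\|\cdot\|_\mu$ and $\|\cdot\|_\nu$ for the $L^2$ norms under uniform signs and under the signs of the selected clause. We have $\|\varphi\|_\mu=1$ and $\|\varphi\|_\nu^2=2^kf(x)$.

Split $\varphi=\varphi_0+\varphi_1$, where $\varphi_0$ collects the monomials of degree at most $t/2$. By Parseval's identity,
$$\|\varphi_1\|_\mu^2=\Pr[\operatorname{Bin}(k,\beta)>t/2].$$
By Proposition 1.5(ii), $k^2\theta^2\ge kJ\ln k/4\ge D_J^2\ge d^2$. Hence $t/2-k\beta=k\theta-d/2\ge k\theta/2$. Chebyshev's inequality gives
$$\|\varphi_1\|_\mu^2\le\frac1{k\theta^2}\le\frac4{J\ln k}\le\frac1{9\ell}.$$

Since $\varphi_0^2$ has degree at most $t$, we have $\|\varphi_0\|_\nu=\|\varphi_0\|_\mu$. Since $r\le\ell$, we have $\|\varphi_1\|_\nu\le\sqrt\ell\,\|\varphi_1\|_\mu\le1/3$. Therefore
$$\|\varphi\|_\nu\ge\sqrt{1-1/(9\ell)}-1/3\ge1/2.$$
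So $f(x)\ge2^{-k}/4$, and $\alpha f(x)\ge k^7/4\ge H(x)$. ∎

**Remark 5.1.** MIDDLE-HEAVY prefers the types $2,\dots,k-2$, then the types $1$ and $k-1$, and then the types $0$ and $k$. Its law is symmetric, with
$$\nu_0=\tfrac12(2\mu_0)^\ell,\qquad\nu_1\le\tfrac12(2\mu_0+2\mu_1)^\ell,\qquad r_j\ge1\quad(2\le j\le k-2).$$
Proposition 2.4 applies with $J=1$. The first case above applies with $J=2$, since $r_2\ge1$. For $x_1\le x\le1/2$ we have directly
$$2^kf(x)\ge\Pr[2\le\operatorname{Bin}(k,x)\le k-2]\ge1/4.$$
So for fixed $\ell\ge2$ and large $k$, the MIDDLE-HEAVY formula is w.h.p. satisfiable at density $k^{-\ell-2}\Lambda_1$ and unsatisfiable at density $k^7\Lambda_1$. The rule of Corollary 1.6(i) therefore loses at most a polynomial factor against it.

*Proof of Corollary 1.6.* For (i), apply Theorem 1.4(a) with $J=1$ and Theorem 1.4(b) with $J=2$, using Proposition 1.5(i).

For (ii), fix $0<\varepsilon<1$ and let $J_\pm=\lceil(1\pm\varepsilon)d^2/(4k)\rceil$. Both tend to infinity.

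Take $J=\min(J_-,J_{\max})$. By Proposition 1.5(iii), $D_J+128\ell J=(2+o(1))\sqrt{Jk}<d$. Since $k/J_{\max}=O(\log k)$, Theorem 1.4(a) gives
$$\log_2\alpha^*\ge k\ell-\frac{4(\ell-1)k^2}{(1-\varepsilon)d^2}-O(\log k).$$

If $J_+\le J_{\max}$, then $d<D_{J_+}-J_+$ for large $k$. Theorem 1.4(b) gives
$$\log_2\alpha^*\le k\ell-k(\ell-1)/J_++O(\log k).$$
If $J_+>J_{\max}$, then $k^2/d^2=O(\log k)$, and the bound $\alpha^*\le2^{k\ell}\ln2$ from Lemma 2.3 suffices. The implied constants depend only on $\ell$, so we may let $\varepsilon\to0$. ∎

### 5.3. The hidden rule

*Proof of Corollary 1.7.* Given $\sigma\in\{\pm1\}^n$, let $L_\sigma$ be the density of one selected clause with respect to a uniform clause. With signs measured relative to $\sigma$,
$$L_\sigma=1+\sum_{|S|>t}c_{|S|}z_S,\qquad|c_s|\le1.$$
For independent uniform $\sigma,\sigma'$ it follows that
$$\Phi:=\mathbb E_{\mathbb Q}[(L_\sigma-1)(L_{\sigma'}-1)]=\sum_{s=t+1}^kc_s^2\binom ks\binom ns^{-1}\sum_{\substack{S\subseteq[n]\\|S|=s}}\ \prod_{v\in S}\sigma_v\sigma'_v .$$
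Bonami's inequality [3] states that $\|h\|_p\le(p-1)^{s/2}\|h\|_2$ for $p\ge2$ and any polynomial $h$ of degree $s$ in independent uniform signs. Together with $\|h\|_1\le\|h\|_2$, it gives $\|\Phi\|_i\le C_k(i/n)^{(t+1)/2}$ for integers $1\le i\le n$.

Expand $d\mathbb P/d\mathbb Q=\mathbb E_\sigma\prod_C\big(1+(L_\sigma(C)-1)\big)$ over subsets of the $m$ clauses. Different subsets give orthogonal terms. A term indexed by more than $N$ clauses is orthogonal to every test of degree $N$. The terms indexed by between $1$ and $N$ clauses have total squared norm
$$\sum_{i=1}^N\binom mi\mathbb E\,\Phi^i\le\sum_{i=1}^N\Big(eC_k\,m\,N^{(t-1)/2}n^{-(t+1)/2}\Big)^i=o(1).$$
The Cauchy–Schwarz inequality finishes the proof. ∎

## 6. Discussion and open problems

For large $k$, the symmetry of MIDDLE-HEAVY can be strengthened from one fair sign to $k-\Theta(\sqrt k)$ jointly fair signs, at a polynomial cost in density. Among sign rules that pass $2^k\ln2$, the order $\sqrt k$ cannot be reduced. Four questions remain.

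**(i)** Does $D_1(k,\ell)/\sqrt k$ converge, and does the limit depend on $\ell$? Every limit point lies in $[1,\pi/2]$.

**(ii)** Theorem 1.2 leaves room for a small shift between $\alpha_k$ and $2^k\ln2$. Is the threshold exactly $\alpha_k$ when $d\le\frac12\sqrt k$, as it is for the laws in [20]?

**(iii)** Our upper bounds concern sign rules. Can a rule that also sees the variables pass $2^k\ln2$ while the signs, given the variables, are $(k-O(1))$-wise uniform?

**(iv)** What is the smallest $k$ for which a 2-wise unbiased sign rule with two choices passes $2^k\ln2$?
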